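# An Exact Accuracy Threshold for Optimization Formulations and Descent Methods for Asymmetric Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A variational inequality problem with a symmetric Jacobian can be solved by finding a stationary point of a differentiable function, whether or not it is monotone. This paper determines what remains of this fact when the Jacobian has a prescribed antisymmetric part. We consider convex sets of bounded diameter that contain a ball of fixed radius, and mappings that are bounded together with their Jacobians. Accuracy is measured by Fukushima's regularized gap function. We identify a critical value that depends only on the set and the antisymmetric part, and that vanishes only in the symmetric case. Any accuracy above this value is reached by Fukushima's search direction, with a fixed steplength, in a number of iterations independent of the dimension. Any fixed accuracy below it requires exponentially many black-box evaluations in high dimension, once we allow the addition of gradients subject to a sufficiently large, dimension-independent smoothness bound. The same barrier holds for differentiable optimization formulations with bounded level sets. On the unit ball it appears even when a single pair of Jacobian entries violates symmetry, by a known constant.

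## 1 Introduction

Let $S$ be a compact convex subset of $R^n$ with nonempty interior, and let $F:R^n\to R^n$ be continuously differentiable. The variational inequality problem asks for a point $x^*$ with

$$x^*\in S,\qquad \langle F(x^*),x-x^*\rangle\ge 0\quad\text{for all } x\in S. \tag{1.1}$$

If the Jacobian $\nabla F(x)$ is symmetric on $S$, then $F$ is the gradient of a function, and the solutions of (1.1) are the stationary points of that function over $S$. No monotonicity is needed for this.

For asymmetric problems Fukushima [7] introduced the regularized gap function

$$f_F(x)=\max_{y\in S}\Big\{\langle F(x),x-y\rangle-\tfrac12\|x-y\|^2\Big\}, \tag{1.2}$$

in which the maximum is attained at $H_F(x)=\mathrm{Proj}_S(x-F(x))$. The function $f_F$ is continuously differentiable, and on $S$ it is nonnegative and vanishes exactly at the solutions of (1.1). When $\nabla F(x)$ is positive definite on $S$, he also proved that its stationary points over $S$ are solutions, and that $H_F(x)-x$ is a descent direction at every other point of $S$.

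Thus symmetry and positive definiteness each reduce (1.1) to a search for a stationary point. We ask what happens when positive definiteness is absent and symmetry fails in a prescribed way. Suppose that the antisymmetric part of the Jacobian is known, so that the mapping has the form $F+\nabla\theta$ with $F$ given and $\theta$ unknown. How small can the regularized gap be made, by an optimization formulation or by any other means? One might hope that an asymmetry confined to two variables could be handled by a planar search combined with minimization.

The answer is given by the number

$$c(F)=\inf_{\theta\in C^\infty(R^n)}\ \max_{x\in S} f_{F-\nabla\theta}(x), \tag{1.3}$$

which we call the *critical value*. It measures the distance from $F$ to the gradient mappings by means of the gap function itself. Fix $\delta>0$, and fix bounds, independent of $n$, on the diameter of $S$, the reciprocal of its inradius, $\|F\|$ and $\|\nabla F\|$. We prove the following.

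1. There is a function $\theta_0$ such that, for every $\theta$, all stationary points of $\theta_0+\theta$ over $S$ have gap at most $c(F)+\delta$ for the mapping $F+\nabla\theta$. If the first two derivatives of $\theta$ are bounded independently of $n$, Fukushima's direction with a fixed steplength reaches this accuracy in $O(\delta^{-2})$ iterations (Theorems 3.2 and 4.1).

2. For all large $n$ and **every** such pair $(S,F)$, there is a family of functions $\theta$, with first two derivatives bounded independently of $n$, on which randomized black-box algorithms need $e^{\Omega(n)}$ evaluations to reach gap $c(F)-\delta$. A differentiable formulation with bounded level sets also needs $e^{\Omega(n)}$ evaluations per point if all its stationary points are to yield this accuracy (Theorems 6.1 and 6.2).

For example, let $S$ be the unit ball and consider the mappings

$$\nabla\theta(x)+\gamma\,(x_2,-x_1,0,\dots,0),\qquad \gamma>0. \tag{1.4}$$

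Here the threshold is exactly $(\sqrt{1+4\gamma^2}-1)/4$. The Jacobians of the hard instances are moreover positive definite on subspaces of codimension two. These instances therefore miss each of the two classical conditions only by a perturbation of rank two.

Exponential lower bounds for general fixed point problems, and hence for (1.1), are due to Hirsch, Papadimitriou and Vavasis [8]. They were extended to randomized algorithms by Babichenko [2], and Rubinstein [10] adapted the construction to constant accuracy in the Euclidean norm. Bernasconi, Castiglioni, Celli and Hollender [3] recently obtained an exponential lower bound for min-max problems. In these constructions the antisymmetric part of the Jacobian is itself hidden from the algorithm, and the accuracy is only required to be sufficiently small. On the positive side, it is known that nearness to a potential gives approximate equilibria; see [5] for finite games and [11] for a gap bound with an additive nonpotential term. To our knowledge, neither hardness for an arbitrary prescribed asymmetry nor an exact threshold has been established before.

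Several ideas are borrowed. Formula (1.3) is the inf-max formula for Mañé's critical value [6], with (1.2) as the Hamiltonian, and Theorem 3.1 adapts the corresponding duality. The hidden tube in Section 5, with a forward core and a backward shell, follows [8], and nearly orthogonal vectors replace the codes of [10]. The proof of Theorem 6.2 is a continuous version of the argument that separates path following from local search [4,9]. The new step is to drive the tube by a fixed, known asymmetry, losing arbitrarily little of its critical value.

Section 2 contains notation and a lemma on closed trajectories. Section 3 characterizes the critical value, and Section 4 treats the descent iteration. The hard problems are constructed in Section 5 and used for the lower bounds in Section 6. Section 7 comments on the scope of the results.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. In [7] the quadratic term of (1.2) involves a symmetric positive definite matrix $G$. The substitution that replaces $x$ by $G^{1/2}x$ and $F$ by $G^{-1/2}F$ preserves gradients and reduces that case to (1.2).

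For $R\ge1$, we say that problem (1.1) has *size at most $R$* if $S$ has diameter at most $R$ and contains a ball of radius $1/R$, and if $\|F(x)\|\le R$ and $\|\nabla F(x)\|\le R$ on $S$. Every problem under consideration has finite size. Throughout, $R$ denotes such a bound and $L=3R^2$.

Put

$$\ell_F(x,y)=\langle F(x),x-y\rangle-\tfrac12\|x-y\|^2 .$$

On $S\times S$ this function is bounded by $L$ in absolute value, is $L$-Lipschitz in each argument, and is concave in $y$. In particular $0\le c(F)\le L$. For differentiable $\theta$,

$$\ell_{F+\nabla\theta}(x,y)=\ell_F(x,y)-\langle\nabla\theta(x),y-x\rangle. \tag{2.1}$$

Given $x(0)\in S$ and a piecewise continuous *control* $y:[0,T]\to S$, the equation $\dot x=y-x$ has the solution

$$x(\tau)=e^{-\tau}x(0)+\int_0^\tau e^{s-\tau}y(s)\,ds. \tag{2.2}$$

We call this solution a *trajectory*. It lies in $S$. If $T>0$ and $x(T)=x(0)$, we call it a *cycle* and extend it periodically. The *mean gap* of a cycle is

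$$J_F(x)=\frac1T\int_0^T\ell_F(x,y)\,d\tau=-\frac1T\int_0^T\Big(\langle F(x),\dot x\rangle+\tfrac12\|\dot x\|^2\Big)d\tau. \tag{2.3}$$

Adding a gradient to $F$ leaves $J_F$ unchanged. Let $c^*$ be the supremum of $J_F$ over all cycles.

**Lemma 2.1** *Every trajectory satisfies $\int_0^T\ell_F(x,y)\,d\tau\le c^*T+LR$.*

**Proof** Let $T>0$. For the given control, the map $x(0)\mapsto x(T)$ is a contraction of $S$. Its fixed point generates a cycle $\tilde x$, and $\|x(\tau)-\tilde x(\tau)\|\le Re^{-\tau}$ by (2.2). The integrals along $x$ and $\tilde x$ therefore differ by at most $LR$. □

## 3 The critical value

We first show that the critical value is the largest mean gap that can be sustained along a cycle.

**Theorem 3.1** *We have $c(F)=c^*$.*

**Proof** For every cycle $x$ and every $\theta$,

$$J_F(x)=J_{F-\nabla\theta}(x)\le\max_S f_{F-\nabla\theta}.$$

Hence $c^*\le c(F)$.

For the converse, let $V(x)$ be the supremum of $\int_0^T(\ell_F-c^*)\,d\tau$ over all $T\ge0$ and all trajectories starting at $x\in S$. It is finite by Lemma 2.1 and $L$-Lipschitz by (2.2). If $x(\cdot)$ starts at $x$ and has the constant control $y\in S$, then

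$$V(x)\ge\int_0^\tau\big(\ell_F(x(s),y)-c^*\big)ds+V(x(\tau)).$$

By Rademacher's theorem, it follows that for almost every interior point $x$ of $S$,

$$\ell_F(x,y)+\langle\nabla V(x),y-x\rangle\le c^*\quad\text{for all }y\in S. \tag{3.1}$$

Extend $V$ to a Lipschitz function on $R^n$. Let $\varphi$ be a smooth probability density supported in the interior of $S$, let $0<\epsilon<1$, and put

$$x_u=(1-\epsilon)x+\epsilon u,\qquad \theta(x)=\frac1{1-\epsilon}\int V(x_u)\varphi(u)\,du .$$

Then $\theta$ is smooth and $\nabla\theta(x)=\int\nabla V(x_u)\varphi(u)\,du$. For $x\in S$ and $u$ in the support of $\varphi$, the point $x_u$ is interior to $S$ and within $\epsilon R$ of $x$. Averaging (3.1) at these points and using (2.1), we obtain

$$\ell_{F-\nabla\theta}(x,y)\le c^*+2LR\epsilon\quad\text{for all }x,y\in S.$$

Letting $\epsilon\to0$ completes the proof. □

**Proposition 3.1** *For fixed $S$, the number $c(F)$ depends only on the values of $\nabla F-\nabla F^T$ on $S$. It is zero if and only if $\nabla F$ is symmetric on $S$. If $S$ is the unit ball and $F(x)=Kx$, where $K^T=-K$ and $\|K\|=\gamma$, then*

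$$c(F)=\frac{\sqrt{1+4\gamma^2}-1}{4}. \tag{3.2}$$

**Proof** A mapping with symmetric Jacobian on $S$ has zero integral around every closed curve in $S$. Together with (2.3) and Theorem 3.1, this proves the first statement and shows that $c(F)=0$ in the symmetric case. Otherwise $F$ has a negative integral around some small oriented circle in the interior of $S$. Traversed slowly enough, this circle is a cycle with $J_F>0$.

For (3.2) we may assume $\gamma>0$. Let $\lambda>0$ solve $\lambda(1+\lambda)=\gamma^2$, and take $\theta(x)=\frac\lambda2\|x\|^2$. For $y\in S$ and $v=y-x$ we have $2\langle x,v\rangle\le1-\|x\|^2-\|v\|^2$. Hence

$$\ell_{F-\nabla\theta}(x,y)=-\langle Kx,v\rangle+\lambda\langle x,v\rangle-\tfrac12\|v\|^2\le\tfrac\lambda2-\tfrac12\big(\sqrt\lambda\,\|x\|-\sqrt{1+\lambda}\,\|v\|\big)^2 .$$

Now take a plane on which $K$ acts as $\gamma$ times a quarter turn. In this plane, traverse the circle of radius $a$ about the origin with speed $b$ in the direction $-Kx$, where $a^2+b^2=1$ and $\sqrt\lambda\,a=\sqrt{1+\lambda}\,b$. This is a cycle along which the last display holds with equality and has the value $\lambda/2$. Thus $c(F)=\lambda/2$. □

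Above the critical value, a single correction term gives an optimization formulation for all problems with the given asymmetry.

**Theorem 3.2** *For every $\delta>0$ there is a smooth function $\theta_0$ with the following property. If $\theta$ is continuously differentiable and $x$ is a stationary point of $\theta_0+\theta$ over $S$, that is,*

$$x\in S,\qquad\langle\nabla(\theta_0+\theta)(x),y-x\rangle\ge0\quad\text{for all }y\in S,$$

*then $f_{F+\nabla\theta}(x)\le c(F)+\delta$.*

**Proof** Choose $\theta_0$ with $\max_Sf_{F-\nabla\theta_0}\le c(F)+\delta$. By (2.1) and stationarity, $\ell_{F+\nabla\theta}(x,y)\le\ell_{F-\nabla\theta_0}(x,y)$ for every $y\in S$. □

## 4 Descent methods

The function $\theta_0$ need not be computed. To see why, put $d=H_F(x)-x$ and take $y=H_F(x)$ in (2.1). For every differentiable $\theta$ we get

$$\langle\nabla\theta(x),d\rangle\le f_{F-\nabla\theta}(x)-f_F(x).$$

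Thus, as long as $f_F(x)>c(F)$, Fukushima's direction is a descent direction for every function sufficiently close to optimal in (1.3). The next theorem gives the resulting rate.

**Theorem 4.1** *Suppose that problem (1.1) has size at most $R$. Let $x^0\in S$, $0<t<1$ and*

$$x^{j+1}=x^j+t\,\big(H_F(x^j)-x^j\big),\qquad j=0,1,2,\dots \tag{4.1}$$

*Then, for every $k\ge1$,*

$$\frac1k\sum_{j=0}^{k-1}f_F(x^j)\le c(F)+3R^3\Big(t+\frac1{kt}\Big).$$

*In particular, if $0<\delta<6R^3$ and $t=\delta/(6R^3)$, one of the first $\lceil36R^6/\delta^2\rceil$ iterates has gap at most $c(F)+\delta$.*

**Proof** Put $\tau_0=-\log(1-t)\ge t$. Consider the trajectory from $x^0$ whose control equals $H_F(x^j)$ on $[j\tau_0,(j+1)\tau_0)$. During this interval it moves along the segment from $x^j$ to $x^{j+1}$, which has length at most $tR$. Hence $\ell_F\ge f_F(x^j)-LRt$ on the interval. Lemma 2.1 and Theorem 3.1 give

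$$\tau_0\sum_{j=0}^{k-1}\big(f_F(x^j)-LRt\big)\le c(F)k\tau_0+LR .$$

Division by $k\tau_0$ proves the theorem. □

If $\|\nabla\theta\|$ and $\|\nabla^2\theta\|$ are at most $\Lambda$ on $S$, the theorem applies to $F+\nabla\theta$ with $R+\Lambda$ in place of $R$ and with the same critical value. Unlike the methods of [7], iteration (4.1) makes no line search on the gap function, whose values need not decrease.

## 5 Construction of hard problems

Fix $R$ and $\delta>0$. Let problem (1.1) have size at most $R$, and translate it so that $S$ contains the ball of radius $1/R$ about the origin. A constant is called *absolute* if it depends on none of the data, including $n$, $R$ and $\delta$.

We shall add to $F$ the gradient of a function that confines $x$ to the vicinity of a nearly optimal cycle. The phase on this cycle will be tied to the position along a long hidden curve. Each turn of the cycle then pushes $x$ further along the curve, although the added function stays bounded.

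The first step is to choose a cycle that occupies few dimensions.

**Lemma 5.1** *There are positive integers $m,T$ and numbers $B\ge1$, $0<\eta\le1$, depending only on $R$ and $\delta$, for which the following holds. There exist a subspace $E$ of dimension at most $m$ and smooth $T$-periodic maps $\Gamma$ and $h$, with values in $E$ and in the real line respectively, such that:*

*(a) $\Gamma$, $h$ and their first two derivatives are bounded by $B$;*

*(b) $S$ contains the balls of radius $\eta$ about $0$, $\Gamma(\tau)$ and $\Gamma(\tau)+\dot\Gamma(\tau)$ for all $\tau$;*

*(c) $\ell_F(\Gamma,\Gamma+\dot\Gamma)-\dot h\ge c(F)-\delta/2$ for all $\tau$.*

**Proof** Choose an integer $T\ge2$ with $9LR/T\le\delta/4$. By Theorem 3.1 there is a cycle $x$, with control $y$ and of some period, such that $J_F(x)\ge c(F)-LR/T$.

Let $\bar x(\tau)$ and $\bar y(\tau)$ be the averages of $x$ and $y$ over $[\tau,\tau+1/T]$. Then $\bar x$ is a cycle with control $\bar y$, and $\bar y$ is $RT$-Lipschitz. On the averaging interval $x$ stays within $R/T$ of $\bar x(\tau)$. Concavity of $\ell_F$ in its second argument therefore gives $J_F(\bar x)\ge c(F)-2LR/T$. Some interval of length $T$ has at least this mean, so after a shift of time

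$$\frac1T\int_0^T\ell_F(\bar x,\bar y)\,d\tau\ge c(F)-\frac{2LR}T .$$

Put $\tau_j=j/T^2$ for $0\le j<T^3$. Fix a smooth $T$-periodic partition of unity $\{\varphi_j\}$, depending only on $T$, with $\varphi_j$ supported within $T^{-2}$ of $\tau_j$ modulo $T$. Define

$$\tilde y(\tau)=\Big(1-\frac1T\Big)\sum_j\varphi_j(\tau)\,\bar y(\tau_j),\qquad\Gamma(\tau)=\int_0^\infty e^{-s}\tilde y(\tau-s)\,ds .$$

Then $\Gamma$ is a cycle with control $\tilde y$. Both take values in $(1-1/T)S$ and in the span $E$ of the points $\bar y(\tau_j)$. This proves (b), with $m=T^3$ and $\eta=1/(RT)$.

We have $\|\tilde y-\bar y\|\le2R/T$ on $[0,T-1]$ and $\|\tilde y-\bar y\|\le R$ on $[T-1,T]$. Hence $\int_0^T\|\tilde y-\bar y\|\le3R$, and (2.2) gives $\int_0^T\|\Gamma-\bar x\|\le4R$. Consequently

$$J_F(\Gamma)\ge c(F)-9LR/T\ge c(F)-\delta/4 .$$

The periodic function $\phi=\ell_F(\Gamma,\tilde y)$ has a Lipschitz constant bounded in terms of $R$ and $T$. Mollification gives a smooth $T$-periodic function $\tilde\phi$ with the same mean, no larger a Lipschitz constant, and $|\tilde\phi-\phi|\le\delta/4$. Then $h(\tau)=\int_0^\tau(\tilde\phi-J_F(\Gamma))$ is periodic and satisfies (c). The bounds in (a) follow from the construction. □

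We next place a hidden curve in $Y=E^\perp$. Let $\epsilon_0\le1/1568$ be a small positive absolute constant. Choose a unit vector $a_0\in Y$ and unit vectors $a_1,\dots,a_M\in Y$ orthogonal to $a_0$, with

$$|\langle a_i,a_j\rangle|\le\epsilon_0\quad(i\ne j),\qquad M=\big\lfloor\exp\big(\epsilon_0^2(n-m-1)/4\big)\big\rfloor. \tag{5.1}$$

Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. We assume that $n$ is large enough for $M\ge16$.

Fix two smooth functions of a real variable:

- $b$ takes values in $[0,1]$, vanishes outside $(0,4)$, and satisfies $b'>0$ on $(0,2)$ and $b\ge1/2$ on $[1,2]$;
- $\zeta(s)=s$ for $s\le1$, $\zeta'>0$ on $(-\infty,2)$, and $\zeta$ is a constant not exceeding $2$ on $[2,\infty)$.

An *ordering* is a permutation $\pi$ of the *labels* $1,\dots,M$ with $\pi(1)=1$. It determines the curve

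$$\sigma(s)=\zeta(s)a_0+\sum_{i=1}^Mb(s-i)\,a_{\pi(i)},\qquad-2\le s\le M+1 .$$

At most four terms of the sum are nonzero at a time. Thus $\|\sigma\|\le6$, and each derivative of $\sigma$ has an absolute bound. If $\epsilon_0$ is small enough, there is an absolute constant $\mu_0>0$ such that

$$\|\sigma(t)-\sigma(s)\|\ge\mu_0\min\{1,|t-s|\}\quad\text{for all }s,t, \tag{5.2}$$

$$\langle\sigma(s),\sigma'(s)\rangle\ge\mu_0\quad\text{for }1\le s\le3. \tag{5.3}$$

To prove (5.2), let $s<t$. If $t<7/4$, it suffices to look at the component along $a_0$. Otherwise put $i=\lfloor t-3/4\rfloor$. The coefficient of $a_{\pi(i)}$ in $\sigma(t)-\sigma(s)$ is at least $\min\{t-s,1/2\}\min_{[1/4,7/4]}b'$. Besides $a_0$, at most eight of the vectors occur in this difference, and their Gram matrix has no eigenvalue below $1-7\epsilon_0$. This gives (5.2). The inner product in (5.3) differs by $O(\epsilon_0)$ from $(\zeta\zeta')(s)+(bb')(s-1)+(bb')(s-2)$, which is continuous and positive on $[1,3]$.

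Let $r\le1/50$ be a sufficiently small positive absolute constant. Consider the points $z\in Y$ for which there is an $s\in(-2,M+1)$ with

$$z-\sigma(s)\perp\sigma'(s),\qquad\rho:=\|z-\sigma(s)\|<5r .$$

Taylor's formula gives $|\langle z-\sigma(s),\sigma(t)-\sigma(s)\rangle|\le Cr\min\{1,|t-s|^2\}$ with $C$ absolute. By (5.2), $\sigma(s)$ is therefore the unique point of the curve nearest to $z$. The implicit function theorem shows that these points $z$ form an open set on which $s$ and $\rho^2$ are smooth, with

$$\nabla s=\frac{\sigma'(s)}{\|\sigma'(s)\|^2-\langle z-\sigma(s),\sigma''(s)\rangle},\qquad\nabla\rho^2=2(z-\sigma(s)). \tag{5.4}$$

The denominator is at least $\mu_0^2/2$, so the first two derivatives of $s$ and $\rho^2$ have absolute bounds. Define the *tube* and its *end* by

$$W=\{z:-1\le s\le M,\ \rho\le4r\},\qquad Z=\{z\in W:s\ge M-1\}.$$

The set $W$ is compact. It contains the ball of radius $4r$ about $0$ in $Y$ and lies in the ball of radius $7$.

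Fix four more smooth functions:

- $\kappa_0$ is nondecreasing, equals $0$ for $s\le-1$ and equals $1$ for $s\ge-1/2$;
- $\nu$ is nondecreasing, equals $0$ for $s\le-1/2$, and has $\nu'=1$ for $s\ge-1/4$;
- $\psi$ is nonincreasing, is constant near $0$, vanishes for $\rho\ge3r$, and has $\psi'\le-8$ on $[r,2r]$;
- $\chi_0$ takes values in $[0,1]$, equals $1$ on $[0,r]\cup[2r,3r]$, and vanishes near $3r/2$ and for $\rho\ge4r$.

With $\kappa(s)=\kappa_0(s)\kappa_0(M-1-s)$, put

$$U(z)=\tfrac12\|z\|^2-\kappa(s)\psi(\rho),\qquad\chi(z)=\kappa(s)\chi_0(\rho),\qquad\beta(z)=\begin{cases}\nu(s),&\rho<3r/2,\\-\nu(s-3),&\rho>3r/2.\end{cases}$$

Outside $W$ we set $U(z)=\frac12\|z\|^2$ and $\chi(z)=0$. Then $U$ and $\chi$ are smooth on $Y$, and the *phase* $\beta$ is smooth near the support of $\chi$. The next lemma says that, away from the end of the tube, one can always either decrease $U$ or advance the phase.

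**Lemma 5.2** *There is an absolute constant $\mu>0$ such that every $z\in Y\setminus Z$ admits a unit vector $X\in Y$ with the following property. Put $\omega=\langle\nabla\beta(z),X\rangle$ if $z$ is in the support of $\chi$, and $\omega=0$ otherwise. Then*

$$\omega\ge0,\qquad\chi(z)=1\ \text{ if }\ \omega>0,\qquad\max\{\omega,\,-\langle\nabla U(z),X\rangle\}\ge\mu .$$

**Proof** Write $U'=\langle\nabla U(z),X\rangle$. If $z\notin W$, then $\|z\|>4r$, and we take $X=-z/\|z\|$.

Let $z\in W\setminus Z$. Put $X_s=\sigma'(s)/\|\sigma'(s)\|$ and, if $\rho>0$, put $X_\rho=(z-\sigma(s))/\rho$. By (5.4), the derivative of $s$ along $X_s$ has an absolute positive lower bound, and that of $\rho^2$ is zero. Along $X_\rho$ the derivatives of $s$ and $\rho$ are $0$ and $1$. For $s\le1$ we have $\sigma(s)=sa_0$ and $X_s=a_0$. The following cases cover all possibilities.

(i) *$\rho\le r$.* Take $X=X_s$. Then $\omega\ge0$, and $\omega>0$ only if $s>-1/2$, in which case $\chi=1$. If $s\ge-1/4$, then $\omega$ has an absolute positive lower bound. If $s\le-1/4$, then $U'=s-\kappa'\psi\le-1/4$.

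(ii) *$\rho\ge r$ and $s\le1$.* Take $X=-X_\rho$. Then $\omega=0$ and $U'=-\rho+\kappa\psi'\le-r$.

(iii) *$r\le\rho\le2r$ and $s\ge1$.* Take $X=-X_\rho$. Then $\omega=0$ and $U'\le\|z\|+\psi'\le-1$.

(iv) *Either $\rho\ge2r$ and $1\le s\le5/2$, or $2r\le\rho\le3r$ and $s\ge5/2$.* Take $X=-X_s$. Then $\omega\ge0$, and $\omega>0$ only if $s>5/2$, in which case $\chi=1$. If $s\ge3$, then $\omega$ has an absolute positive lower bound. If $s\le3$, then $-U'=\langle\sigma(s),X_s\rangle$ has such a bound by (5.3).

(v) *$\rho\ge3r$ and $s\ge5/2$.* Take $X=-a_0$. Since $\sigma'(s)\perp a_0$, we have $\omega=0$. Since $\psi=\psi'=0$, we have $U'=-\langle z,a_0\rangle\le-1+4r$. □

We can now define the hard problems. Put

$$\epsilon=\min\Big\{\frac\eta2,\frac\delta{12L}\Big\},\qquad\lambda=\frac\epsilon8,\qquad P=\frac{2L}{\epsilon^2}.$$

Write each $x\in R^n$ as $x=p+\lambda z$ with $p\in E$ and $z\in Y$. Define

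$$g(z)=\chi(z)\,\Gamma(N\beta(z)),\qquad\hat h(z)=\chi(z)\,h(N\beta(z)),$$

both being zero off the support of $\chi$, and let

$$\theta_\pi(x)=\frac P2\|p-g(z)\|^2+Q\,U(z)+\hat h(z). \tag{5.5}$$

The constant $Q\ge P$ will be chosen first, and then $N$ will be chosen as a large multiple of $T$. Both will depend only on $R$ and $\delta$. By Lemma 5.1(b) and convexity, $S$ contains the ball of radius $\eta$ about $g(z)$.

**Proposition 5.1** *There are choices of $Q$, $N$ and a constant $\Lambda$, depending only on $R$ and $\delta$, such that the following hold for every ordering $\pi$ and every $x=p+\lambda z\in S$.*

*(a) $\|\nabla\theta_\pi(x)\|\le\Lambda$ and $\|\nabla^2\theta_\pi(x)\|\le\Lambda$.*

*(b) The Jacobian of $F+\nabla\theta_\pi$ at $x$ is positive definite on a subspace of codimension at most two.*

*(c) If $z\notin Z$, then $f_{F+\nabla\theta_\pi}(x)>c(F)-\delta$.*

**Proof** Once $Q$ and $N$ are fixed, part (a) follows from Lemma 5.1(a), the absolute bounds above, and $\|x\|\le R$.

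For (b), let $w\in Y$. If $z\in W$, require $w$ to be orthogonal to $\sigma'(s)$ and to $z-\sigma(s)$. In that case, along the line $z+tw$ with $t$ near $0$, the function $s$ is constant and $\rho^2$ increases by $t^2\|w\|^2$. Therefore, at $t=0$, the first derivatives of $g$ and $\hat h$ vanish, and their second derivatives are bounded by $C_1B\|w\|^2$ with $C_1$ absolute. The second derivative of $U$ is at least $\|w\|^2$, because $\psi$ is nonincreasing. The same statements are immediate if $z\notin W$.

We also have $\|p-g(z)\|\le\|x-g(z)\|\le R$. Thus, for $v\in E$, the second derivative of $\theta_\pi$ in the direction $v+\lambda w$ is at least

$$P\|v\|^2+\big(Q-(PR+1)C_1B\big)\|w\|^2 .$$

If $Q\ge P+(PR+1)C_1B$, this is at least $P\|v+\lambda w\|^2$. Since $P>R\ge\|\nabla F(x)\|$, part (b) follows.

For (c), we exhibit a suitable point $y\in S$ in (1.2). If $y-x=v+\lambda w$ with $v\in E$ and $w\in Y$, then

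$$\Delta:=\langle\nabla\theta_\pi(x),y-x\rangle=P\langle p-g,\,v-g'(z)w\rangle+Q\langle\nabla U,w\rangle+\langle\nabla\hat h,w\rangle, \tag{5.6}$$

where $g'(z)$ is the derivative of $g$. By (2.1), it is sufficient to find $y\in S$ with $\Delta\le-2L$, for then the gap is at least $L\ge c(F)$. This will be possible in all but the last of four cases.

*Case 1: $\|z\|>7$.* Take $y=0$. Since $z\notin W$, we get $\Delta=-P\|p\|^2-Q\|z\|^2\le-2L$.

*Case 2: $\|z\|\le7$ and $\|p-g(z)\|\ge\epsilon$.* Take $y=g(z)+\lambda z\in S$. Then $\Delta=-P\|p-g(z)\|^2\le-2L$.

In the remaining cases $\|z\|\le7$ and $\|p-g(z)\|<\epsilon$. Let $X$ and $\omega$ be given by Lemma 5.2. Let $C_2$ be an absolute bound for $\|\nabla\chi\|$ and $\|\nabla U\|$ on the ball $\|z\|\le7$. We require $N>1/(\mu\epsilon)$.

*Case 3: $N\omega\le1/\epsilon$.* Then $\omega<\mu$, so $\langle\nabla U,X\rangle\le-\mu$. Both $\|g'(z)X\|$ and $|\langle\nabla\hat h,X\rangle|$ are at most $B(C_2+1/\epsilon)$. Take $y=g(z)+\lambda(z+X)\in S$. By (5.6),

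$$\Delta\le(P\epsilon+1)B(C_2+1/\epsilon)-Q\mu .$$

The right-hand side does not involve $N$. We fix $Q$ so that it is at most $-2L$ and the requirement in (b) is met.

*Case 4: $N\omega>1/\epsilon$.* Then $\chi(z)=1$, and hence $\nabla\chi(z)=0$. Put

$$\tau=N\beta(z),\qquad w=\frac X{N\omega},\qquad y=x+\dot\Gamma(\tau)+\lambda w .$$

Since $\|w\|<1$, the points $x$ and $y$ are within $2\epsilon\le\eta$ of $\Gamma(\tau)$ and $\Gamma(\tau)+\dot\Gamma(\tau)$ respectively. In particular $y\in S$. Moreover $g'(z)w=\dot\Gamma(\tau)$ and $\langle\nabla\hat h,w\rangle=\dot h(\tau)$. The first term of (5.6) therefore vanishes, and

$$\Delta=Q\langle\nabla U,w\rangle+\dot h(\tau).$$

If $\omega<\mu$, then $Q\langle\nabla U,w\rangle$ is negative by Lemma 5.2. Otherwise it is at most $QC_2/(N\mu)$. We fix $N$ so large that this is at most $L\epsilon$. By (2.1) and Lemma 5.1(c),

$$\ell_{F+\nabla\theta_\pi}(x,y)\ge\ell_F(\Gamma,\Gamma+\dot\Gamma)-\dot h-5L\epsilon\ge c(F)-\frac\delta2-\frac{5\delta}{12}>c(F)-\delta .$$

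This proves (c). □

## 6 Lower bounds

An *evaluation* at $x\in R^n$ returns the germ of the unknown function $\theta$ at $x$. In particular, it supplies the value and all derivatives of $\theta$ there. The set $S$, the mapping $F$ and the family to which $\theta$ belongs are known, and all other computation is free.

We compare evaluations with *link queries*. A link query names a label and returns its predecessor and successor in the list $\pi(1),\dots,\pi(M)$, with the answer "none" at the ends. We call $\pi(M)$ the *last label*.

**Lemma 6.1** *There is an absolute constant $C_0$ such that an evaluation of $\theta_\pi$ at $x=p+\lambda z$ can be simulated by at most $C_0$ adaptive link queries. If $z\in Z$, these queries name the last label.*

**Proof** If $\|z\|>7$, the germ does not depend on $\pi$. Otherwise let $A$ consist of the label $1$ and all labels $j$ with $\langle a_j,z\rangle\ge1/4$. If there are $k$ labels of the latter kind, summing their vectors gives $k/4\le7\sqrt{k+\epsilon_0k^2}$, whence $k\le1568$. Query every label within five places of a member of $A$. This takes at most $C_0=11\cdot1569$ queries.

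Suppose that $z$ lies in the tube of $\pi$, with parameter $s$, and put $i=\max\{1,\lfloor s\rfloor-1\}$. Then $\pi(i)\in A$. This is clear for $s<2$, and for $s\ge2$ it follows from

$$\langle a_{\pi(i)},z\rangle\ge\tfrac12-3\epsilon_0-4r\ge\tfrac14 .$$

If $z\in Z$, then $i\ge M-2$, so the last label is named.

Let $\pi'$ give the same answers as $\pi$, and let $\pi'(i')=\pi(i)$. Then $\pi(i+l)=\pi'(i'+l)$ for $|l|\le5$, each side being defined exactly when the other is. If $i'=i$, the two curves agree near $s$, and the functions (5.5) agree near $x$.

If $i'\ne i$, then $6\le i,i'\le M-5$. Both $s$ and $s+i'-i$ then lie in $[7,M-3)$, and the curves agree near these parameters up to the shift $i'-i$. Near $z$ the two constructions have the same $\rho$ and have $\kappa=1$. Their values of $N\beta$ differ by $\pm N(i'-i)$, which is a multiple of the period $T$. Again the functions agree near $x$.

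The same argument applies if $z$ lies in the tube of $\pi'$. If it lies in neither tube, both functions equal $\frac P2\|p\|^2+\frac Q2\|z\|^2$ near $x$. □

**Lemma 6.2** *Let $\pi$ be a uniformly random ordering. Condition on the answers to at most $M/8$ link queries, none of which named the last label. Then any deterministic procedure that makes at most $M/8$ further link queries names the last label with probability at most $3/8$.*

**Proof** Suppose that $k\le M/4$ queries have been made without naming the last label. They reveal at most $2k$ adjacent pairs, which join the labels into at least $M/2$ blocks. The consistent orderings are exactly those that put the block of label $1$ first and the other blocks in any order. Any specified label is therefore last with conditional probability at most $1/(M/2-1)\le3/M$. Summing over the further queries proves the lemma. □

**Theorem 6.1** *There is an absolute constant $\alpha>0$ with the following property. For all $R\ge1$ and $\delta>0$ there are $\Lambda$ and $n_0$ such that, for every problem (1.1) of size at most $R$ in dimension $n\ge n_0$, there is a finite family $\Theta$ of $C^\infty$ functions satisfying (a) and (b).*

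*(a) For $\theta\in\Theta$ and $x\in S$, both $\|\nabla\theta(x)\|$ and $\|\nabla^2\theta(x)\|$ are at most $\Lambda$, and the Jacobian of $F+\nabla\theta$ at $x$ is positive definite on a subspace of codimension at most two.*

*(b) For every randomized algorithm that makes at most $e^{\alpha n}$ evaluations, there is a $\theta\in\Theta$ for which the algorithm returns a point $x\in S$ with*

$$f_{F+\nabla\theta}(x)\le c(F)-\delta$$

*with probability at most $3/8$.*

**Proof** Let $\Theta$ consist of the functions $\theta_\pi$. Part (a) is contained in Proposition 5.1. Put $\alpha=\epsilon_0^2/8$. By (5.1), we can choose $n_0$, depending only on $R$ and $\delta$, so that $C_0(e^{\alpha n}+1)\le M/8$ for $n\ge n_0$.

Let the algorithm make one additional evaluation at its output. By Lemma 6.1, it can be simulated with at most $M/8$ link queries. By Proposition 5.1(c) and Lemma 6.1, it succeeds only if the last label is named. For each fixed choice of its random bits and for uniformly random $\pi$, this has probability at most $3/8$ by Lemma 6.2. Averaging over the bits, we find an ordering for which the success probability is at most $3/8$. □

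Theorem 6.1 does not by itself exclude a good optimization formulation, since the stationary points of such a formulation might be hard to find. We therefore treat formulations directly.

A *differentiable formulation of cost $q$* for the family $\Theta$ consists of a nonempty closed convex set $\Omega$, in a Euclidean space of any dimension, and the following data for each $\theta\in\Theta$:

- an objective $\Psi_\theta$, differentiable on a neighborhood of $\Omega$, whose sublevel sets in $\Omega$ are bounded;
- a map $\xi_\theta:\Omega\to S$ that converts a point of $\Omega$ into a proposed solution.

We require that a single deterministic procedure, given $u\in\Omega$, compute $\Psi_\theta(u)$, $\nabla\Psi_\theta(u)$ and $\xi_\theta(u)$ from at most $q$ evaluations. No bound is imposed on the size or conditioning of $\Psi_\theta$. Fukushima's formulation and the formulation in Theorem 3.2 both have cost one.

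**Theorem 6.2** *Under the assumptions of Theorem 6.1, the family $\Theta$ can be chosen to have the following additional property. For every differentiable formulation of cost at most $e^{\alpha n}$, there are a $\theta\in\Theta$ and a stationary point $u$ of $\Psi_\theta$ over $\Omega$ such that*

$$f_{F+\nabla\theta}(\xi_\theta(u))>c(F)-\delta .$$

**Proof** We use the same family and index the formulation by orderings. Append to the computation at $u$ an evaluation at $\xi_\pi(u)$, and simulate the whole by at most $M/8$ link queries. Call the pair $(\pi,u)$ *blind* if the last label is not named. Blind pairs exist by Lemma 6.2, and the same lemma gives the following.

(∗) If $(\pi,u)$ is blind and $u'\in\Omega$, there is an ordering $\pi'$ that gives the same answers as $\pi$ in the computation at $u$ and for which $(\pi',u')$ is blind.

Let $\Psi_*$ be the infimum of $\Psi_\pi(u)$ over blind pairs, and take a minimizing sequence $(\pi_k,u_k)$. There are finitely many orderings and the sublevel sets are compact, so we may assume that $u_k\to u\in\Omega$.

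By (∗), there are orderings $\pi_k'$ such that $(\pi_k',u)$ is blind and $\Psi_{\pi_k'}(u_k)=\Psi_{\pi_k}(u_k)$. Along a subsequence, $\pi'_k$ is a fixed ordering $\pi$. Then $(\pi,u)$ is blind, and $\Psi_\pi(u)=\Psi_*$ by continuity.

Suppose that $u$ is not stationary, so that $\langle\nabla\Psi_\pi(u),\bar u-u\rangle<0$ for some $\bar u\in\Omega$. All orderings $\pi'$ that give the same answers as $\pi$ in the computation at $u$ have the same objective value and gradient there. They are finite in number. Hence, for small $t>0$, the point $u'=u+t(\bar u-u)$ satisfies $\Psi_{\pi'}(u')<\Psi_*$ for all of them. By (∗), one of the pairs $(\pi',u')$ is blind, which contradicts the definition of $\Psi_*$.

Thus $u$ is stationary. Since $(\pi,u)$ is blind, Lemma 6.1 and Proposition 5.1(c) give the asserted inequality. □

## 7 Concluding remarks

The mappings (1.4) have the form $F+\nabla\theta$, where $F$ defines a problem of size at most $\max\{2,\gamma\}$ on the unit ball. Proposition 3.1 and Theorems 4.1, 6.1 and 6.2 therefore give the threshold stated in the introduction. Apart from the constant in the exponent, the bound of Theorem 6.1 cannot be improved. Indeed, a solution exists and the gap function is Lipschitz, so searching a net of $S$ reaches any fixed accuracy with $e^{O(n)}$ evaluations.

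The quadratic term in (1.2) is not essential. If it is deleted, (1.2) becomes Auslender's gap function [1], and the properties of $\ell_F$ listed in Section 2 still hold. Theorems 3.1, 3.2, 4.1, 6.1 and 6.2 remain valid with the same proofs, provided that $H_F(x)$ denotes any maximizer. The threshold for (1.4) is then $\gamma/2$, as one sees by taking $\lambda=\gamma$ and $a=b=1/\sqrt2$ in the computation of Proposition 3.1.

The lower bounds concern black-box evaluations, and the constants $\Lambda$ and $n_0$ depend on the distance $\delta$ to the threshold. We have not determined the best form of this dependence, or the complexity at accuracy exactly $c(F)$. The uniform size bound covers Euclidean balls, but not standard simplices of growing dimension. Finally, the functions $\theta_\pi$ couple many variables, so the results leave room for faster methods when the symmetric part has additional structure, such as the separability found in traffic models.
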